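# Cutting Planes for Complementary Slackness and the Illumination of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality conditions of a linear program over a polytope consist of linear constraints and one two-term disjunction per inequality. We show that, if no bounds are added on the multipliers, a branch-and-cut tree based on these disjunctions has at least as many nodes as there are directions needed to illuminate the points it excludes. For a centrally symmetric Gaussian program with $m$ inequalities in dimension $d$, where $4d\le m=O(d)$, the smallest tree that solves the problem has $2^{\Theta(m)}$ nodes with high probability. The same holds for the big-$M$ formulation of the associated minimax problem, for exact proofs that branch on variables and use arbitrary split cuts. For a special family of minimax problems, we obtain a bound of $2^{m^{\Omega(1)}}$ that also allows general branching and approximate proofs.

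**Keywords:** two-term disjunction, cutting plane, complementarity, illumination, lower bound

## 1 Introduction

Let $P=\{x\in\mathbb R^d: Ax\le b\}$ be a full-dimensional polytope given by $m$ inequalities, and write $s=b-Ax$. A point $x$ maximizes $cx$ over $P$ exactly when it extends to a point of
$$K=\{(x,y): Ax\le b,\ yA=c,\ y\ge 0\}$$
that satisfies the two-term disjunctions
$$s_j\le 0\ \vee\ y_j\le 0,\qquad j\in[m]=\{1,\dots,m\}. \tag{1}$$
Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [4] describe all the cuts that one such disjunction yields. We ask how many of these cuts are needed to solve the problem. This complementarity problem is an easy one, since the single equation $cx=yb$ can replace all of (1). Our main result is a lower bound that holds for every polytope $P$ and is exponential for random ones.

A *branch-and-cut tree* for a polyhedron $K$ (compare [1]) is a finite rooted tree with a polyhedron $K_v$ at each node $v$, and $K$ at the root. Each inner node carries a disjunction $D^1\vee D^2$ of two halfspaces and is of one of two kinds.

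- A *branching node* has two children, with polyhedra $K_v\cap D^1$ and $K_v\cap D^2$.
- A *cutting node* has one child, obtained by adding to $K_v$ an inequality valid for both $K_v\cap D^1$ and $K_v\cap D^2$.

The rank and the coefficients of the cuts are unrestricted, and a pure cutting-plane proof is a path. The tree *proves* an inequality if the inequality holds on every leaf polyhedron. It *excludes* $X\subseteq P$ if no leaf polyhedron has a point with $x\in X$.

We begin with a simple way of excluding points.

**Lemma 1.** *If $cw>0$, then a tree for $K$ with at most $2m+1$ nodes, using only (1), excludes every $x\in P$ at which $w$ is a feasible direction.*

*Proof.* Branch in turn on the indices $j$ with $A_jw>0$, always continuing in the child $y_j\le 0$. The last such child is empty, since a point in it would give $cw=yAw\le0$. Every other leaf satisfies $s_j=0$ for some $j$ with $A_jw>0$. $\square$

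For $x\in P$, let $T(x)=\{j:A_jx=b_j\}$. We say that $w\neq 0$ *$q$-illuminates* $x$ if $A_jw>0$ for at most $q$ indices $j\in T(x)$. For $X\subseteq P$, let $I_q(X)$ be the least number of directions such that each point of $X$ is $q$-illuminated by one of them. Thus $I_0(P)$ is the version with weak inequalities of the classical illumination number [3].

Call a two-term disjunction in $(s,y)$ *complementary* if it holds for all $s,y\in\mathbb R^m_+$ that satisfy (1).

**Theorem 2.** *A tree for $K$ that branches on (1), derives its cuts from complementary disjunctions, and excludes $X\subseteq P$ has at least $I_0(X)$ nodes.*

In practice, (1) is often modeled with bounds and binary variables [11], which makes further cuts available. We treat this formulation for the minimax problem
$$\min\{t: Ax\le t\mathbf 1\}. \tag{2}$$
Its optimal value is $0$ whenever $Y=\{y\ge0: yA=0,\ y\mathbf 1=1\}$ is nonempty. For $M\ge1$, let
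$$Q=\{(x,t,y,z):\ 0\le t\mathbf 1-Ax\le M(\mathbf 1-z),\quad y\le Mz,\quad y\in Y\}.$$
On $Q$ we have $t=y(t\mathbf 1-Ax)$. Hence $t\le M$ on $Q$, and $t=0$ when $z\in\{0,1\}^m$. Call a two-term disjunction in $z$ *binary* if it holds on $\{0,1\}^m$. Every split disjunction on $z$ is binary.

**Theorem 3.** *Let $P=\{x:Ax\le\mathbf 1\}$ be a polytope. A tree for $Q$ that branches on the variables $z_j$, derives its cuts from binary disjunctions, and proves $t\le0$ has at least $I_2(P)$ nodes.*

These theorems have the following consequence for random data.

**Corollary 4.** *There is a constant $\kappa>0$ with the following property. Let $G$ be an $n\times d$ matrix of independent standard Gaussian entries, with $n\ge 2d$. Let $P=\{x:-\mathbf 1\le Gx\le\mathbf 1\}$, so that $m=2n$, and suppose $k=\lfloor\kappa d/\ln(en/d)\rfloor\ge2$. With probability tending to $1$ as $d\to\infty$:*

*(i) for every $c\neq0$, a tree as in Theorem 2 that proves $cx>0$ has at least $\frac12(4/3)^k$ nodes;*

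*(ii) for every $M\ge1$, a tree as in Theorem 3 has at least $(4/3)^k/k^2$ nodes.*

For $n=O(d)$, both bounds are $2^{\Omega(m)}$. This is optimal up to the constant in the exponent, because complete enumeration takes fewer than $2^{m+1}$ nodes. For $n$ polynomial in $d$, they are $2^{\Omega(d/\log d)}$. Note that the tree in (i) only has to show that the optimum is better than the center of $P$.

*Proof.* We use the dual form of the theorem on sparse recovery by $\ell_1$-minimization (see [5] and [12, Chapters 4 and 9]). For a suitable $\kappa$, with probability tending to $1$, every choice of $k$ distinct rows $G_i$ and signs $\sigma_i$ admits a point $x\in P$ with $\sigma_iG_ix=1$ for all chosen rows.

Almost surely, any $d$ rows of $G$ are independent. So for each $w\ne0$, fewer than $n/2$ entries of $Gw$ vanish. Fix $G$ and $w$, and choose the $k$ rows and their signs uniformly at random. For a given row, the probability that $\sigma_iG_iw\le0$ is $1/2$ or $1$, and its average over the rows is at most $3/4$. By Maclaurin's inequality and a union bound, $w$ $q$-illuminates the resulting point with probability at most $\binom kq(3/4)^{k-q}$. Therefore
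$$I_q(P)\ge (4/3)^{k-q}\Big/\tbinom kq .$$
Taking $q=2$ gives (ii). The tree in (i) excludes $X=\{x\in P:cx\le0\}$. Since $P=X\cup(-X)$, we have $I_0(X)\ge I_0(P)/2$. $\square$

Theorem 3 requires an exact proof and branching on variables. For a particular family, both requirements can be dropped, at the price of a smaller exponent.

**Theorem 5.** *There is a constant $\delta>0$ such that, for infinitely many $m$, some $\{0,\pm1\}$ matrix $A$ with $m$ rows, at most $m$ columns and a constant number of nonzeros per row has the following properties. The set $Y$ is nonempty, and for every $M\ge1$, a tree for $Q$ that branches and cuts with binary disjunctions and proves $t<M/30$ has at least $2^{m^\delta}$ nodes.*

Sections 2, 3 and 4 prove Theorems 2, 3 and 5. Section 5 relates them to earlier work.

## 2 The Complementarity Case

Call $C\subseteq[m]$ *$q$-removable* if every $w\ne0$ satisfies $A_jw>0$ for more than $q$ indices $j\notin C$. For $q\ge1$, adding one index to a $q$-removable set gives a $(q-1)$-removable set. Two facts will be used in this section and the next.

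**Fact 6.** *Let $C$ be $0$-removable. For every $c$ there is $y\ge0$ with $yA=c$ and $y_C=0$. There is also a nonzero $r\ge0$ with $rA=0$ whose set of zero entries is exactly $C$.*

Indeed, the rows outside $C$ generate $\mathbb R^d$ as a cone. To obtain $r$, write $-\sum_{j\notin C}A_j$ as a nonnegative combination of these rows and add $1$ to each coefficient.

**Fact 7.** *Let $\mathcal C$ be a family of fewer than $I_q(X)$ subsets of $[m]$. There is $\bar x\in X$ such that every member of $\mathcal C$ disjoint from $T(\bar x)$ is $q$-removable.*

To see this, take one direction for each member that is not $q$-removable, witnessing the failure. Then choose a point $\bar x\in X$ that none of these directions $q$-illuminates.

The next lemma shows that complementary disjunctions give no cuts beyond those from (1).

**Lemma 8.** *For every complementary disjunction there is $j\in[m]$ such that the disjunction holds for all $s,y\ge0$ with $s_jy_j=0$.*

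*Proof.* Write $u=(s,y)$. There are vectors $p^0,\dots,p^{2m}\in\mathbb R^2$ such that $u$ violates the disjunction exactly when $p^0+\sum_iu_ip^i$ lies in the open positive quadrant $O$. Call a pair of indices *bad* if the cone generated by its two vectors meets $O$.

A bad pair gives a violating point $u\ge0$ supported on that pair: add a small multiple of $p^0$ and rescale. Hence every bad pair consists of the indices of $s_j$ and $y_j$ for some $j$. In particular, no $p^i$ lies in $O$. By Carathéodory's theorem, the support of every violating $u\ge0$ contains a bad pair. It remains to show that there is at most one bad pair.

After positive scaling, a bad pair has the form $(-\sigma,1),(1,-\tau)$ with $\sigma,\tau\ge0$. A pair of this form is bad exactly when $\sigma\tau<1$. A second bad pair, with parameters $\sigma',\tau'$, would give $(\sigma\tau')(\sigma'\tau)<1$. Then some pair with one index from each would be bad, a contradiction. $\square$

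*Proof of Theorem 2.* By Lemma 8, we may assume that each inner node $v$ uses disjunction (1) for some $j=j(v)$.

We first rewrite the cuts, working down from the root. Call a cutting node *fixing* if $K_v\cap\{s_j\le0\}=\emptyset$, and *ordinary* otherwise. At a fixing node, replace the cut by $y_j\le0$. This can only shrink the polyhedra below $v$, so their cuts remain valid and $X$ is still excluded. Let $Z_v$ be the set of indices $i$ for which $y_i\le0$ was imposed on the way to $v$, by a branching or fixing node.

We claim that the cut at an ordinary node can be written as
$$y\alpha_v+\beta_v(x)\ge0,\qquad \alpha_v\ge0,\quad \beta_v\text{ affine}. \tag{3}$$
Assume this holds above $v$. Then $(0,r)$ is a recession direction of $K_v$ whenever
$$r\ge0,\qquad rA=0,\qquad r_{Z_v}=0. \tag{4}$$
It is therefore a recession direction of the nonempty set $K_v\cap\{s_j\le0\}$. So the coefficient vector $\alpha$ of $y$ in the cut satisfies $r\alpha\ge0$ for all $r$ as in (4). By Farkas' lemma, $\alpha=\alpha_v+Aw+\zeta$ for some $w$, with $\alpha_v\ge0$ and $\zeta$ supported on $Z_v$. On $K_v$ we have $y\alpha=y\alpha_v+cw$, which gives (3).

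Set $C_v=Z_v\cup\operatorname{supp}\alpha_v\cup\{j(v)\}$ at ordinary nodes and $C_v=Z_v$ at all other nodes. Suppose the tree has fewer than $I_0(X)$ nodes. Apply Fact 7 to the sets $C_v$ to obtain $\bar x\in X$, and let $T=T(\bar x)$. Follow the path that takes the branch $s_j\le0$ when $j\in T$ and the branch $y_j\le0$ otherwise. We show that every node $v$ of this path has two properties:

(a) $Z_v\cap T=\emptyset$.

(b) For every $0$-removable $C$ with $Z_v\subseteq C\subseteq[m]\setminus T$, there is $y$ with $y_C=0$ and $(\bar x,y)\in K_v$.

They hold at the root by Fact 6, and branching preserves them. At a fixing node, $C_v=Z_v$ is $0$-removable by (a) and the choice of $\bar x$. By (b), some $(\bar x,y)$ lies in $K_v$, so $j\notin T$. Both properties thus pass to the child.

Let $v$ be ordinary, and take $C$ and $y$ as in (b). If $\operatorname{supp}\alpha_v\not\subseteq C$, add to $y$ a large multiple of the vector $r$ from Fact 6. The resulting point lies in $K_v$ by (4), vanishes on $C$ and satisfies (3). If $j\in T$, then $(\bar x,y)$ satisfies the disjunction, and hence the cut.

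In the remaining case, $\operatorname{supp}\alpha_v\subseteq C$ and $j\notin T$. Then $C_v$ is disjoint from $T$, so it is $0$-removable. By (b), there is $(\bar x,y')\in K_v$ with $y'_{C_v}=0$. Since $y'_j=0$, this point satisfies the cut. Since $y'\alpha_v=0$, we get $\beta_v(\bar x)\ge0$. Therefore $(\bar x,y)$ satisfies the cut as well.

At the leaf of the path, $C_v=Z_v$ is $0$-removable, and (b) gives a point $(\bar x,y)\in K_v$. This contradicts the exclusion of $X$. $\square$

## 3 The Mixed 0,1 Case

Now $P=\{x:Ax\le\mathbf 1\}$ is a polytope. The set $Q$ is bounded, and the optimal solutions of (2) take over the role of the recession directions.

For $V\subseteq[m]$, let $Y(V)=\{y\in Y:y_V=0\}$, and let $z^V$ be the incidence vector of $[m]\setminus V$. If $V$ is $0$-removable, Fact 6 gives a point of $Y$ whose set of zero entries is exactly $V$. For disjoint $U,V\subseteq[m]$, define
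$$F(U,V)=\{(y,z)\in Y\times\{0,1\}^m:\ y\le z,\ z_U=\mathbf 1,\ z_V=0\}.$$
Let $F^\circ(U,V)$ be the relative interior of the convex hull of $F(U,V)$.

**Lemma 9.** *Let $h$ be an affine function that is nonnegative on $F(U^0,V^0)$. There is a set $V^h\supseteq V^0$ with the following property. Suppose $U\supseteq U^0$ and $V\supseteq V^0$ are disjoint, $V$ is $1$-removable, and $h$ vanishes on $F(U,V)$. Then $V^h\subseteq V$, and $h$ vanishes on $F(U,V^h)$.*

*Proof.* Let $\gamma_j$ be the coefficient of $z_j$ in $h$, and let $W=V^0\cup\{j\notin U^0:\gamma_j>0\}$. The function $h(y,z^W)$ is nonnegative on $Y(W)$. By linear programming duality and the equation $y\mathbf 1=1$, there is $\alpha\ge0$ with $h(y,z^W)=y\alpha$ on $Y(W)$. If $Y(W)$ is empty, take $\alpha=0$. Set $V^h=W\cup\operatorname{supp}\alpha$.

Let $U,V$ be as in the statement. For $j\notin V\cup U^0$, choose $y\in Y(V\cup\{j\})$. Then $h(y,z^V)=0$ and $h(y,z^{V\cup\{j\}})\ge0$, with equality if $j\notin U$. Hence $\gamma_j\le0$, with equality if $j\notin U$. In particular, $W\subseteq V$.

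Next choose $y\in Y$ whose set of zero entries is exactly $V$. Then
$$0=h(y,z^V)=y\alpha+\sum_{j\in V\setminus W}(-\gamma_j).$$
All terms on the right are nonnegative. So $\operatorname{supp}\alpha\subseteq V$, and $\gamma_j=0$ on $V\setminus W$. Thus $V^h\subseteq V$, and $\gamma_j=0$ for every $j\notin U\cup W$.

If $(y,z)\in F(U,V^h)$, then $z$ agrees with $z^W$ on $U\cup W$. Hence $h(y,z)=y\alpha=0$. $\square$

**Lemma 10.** *Let $U,V$ be disjoint, with $V$ $1$-removable. For every binary disjunction there is $V'\supseteq V$, disjoint from $U$ and with $|V'\setminus V|\le1$, such that some point of $F^\circ(U,V')$ satisfies the disjunction.*

*Proof.* Write the disjunction as $f_1(z)\le0\vee f_2(z)\le0$, and suppose that $V'=V$ fails. Then $f_1,f_2$ are positive on $F^\circ(U,V)$ and nonnegative on $F(U,V)$.

The vectors $z^V$ and $z^{V\cup\{j\}}$, for $j\notin U\cup V$, all occur in $F(U,V)$. Since $z^V$ satisfies the disjunction, we may assume $f_1(z^V)=0$. On $F(U,V)$ we then have
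$$f_1(z)=\sum_{j\notin U\cup V}f_1(z^{V\cup\{j\}})\,(1-z_j).$$
The coefficients are nonnegative, and one of them, say that of index $i$, is positive. So $f_1>0$ on the nonempty set $F(U,V\cup\{i\})$. It follows that $f_2\le0$ on this set and on its convex hull. $\square$

*Proof of Theorem 3.* We may assume that no path branches twice on one variable. Let $Q_v$ be the polyhedron at $v$. Let $U_v$ and $V_v$ index the variables that branching has fixed to $1$ and to $0$, respectively.

Write the cut at a cutting node $v$ as
$$\beta_v(x,t)+h_v(y,z)\ge0,$$
with $\beta_v$ linear and $h_v$ affine. For $(y,z)\in F(U_v,V_v)$, the point $(0,0,y,z)$ lies in $Q$ and satisfies every binary disjunction. So it lies in $Q_v$ and satisfies the cut. Hence $h_v\ge0$ on $F(U_v,V_v)$. Let $C_v$ be the set $V^{h_v}$ of Lemma 9. At all other nodes, set $C_v=V_v$.

Suppose the tree has fewer than $I_2(P)$ nodes. Apply Fact 7 with $q=2$ to obtain $\bar x\in P$, and let $T=T(\bar x)$. Follow the path that takes the branch $z_j=1$ exactly when $j\in T$. We show that every node $v$ of this path has the following property:

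(c) If $V$ is $1$-removable, $V_v\subseteq V\subseteq[m]\setminus T$ and $(y,z)\in F^\circ(T,V)$, then $(\varepsilon\bar x,\varepsilon,y,z)\in Q_v$ for all sufficiently small $\varepsilon>0$.

At the root, only the inequalities $\varepsilon(1-A_j\bar x)\le M(1-z_j)$ need checking. For $j\in T$, the left side is zero. For $j\notin T$, some point of $F(T,V)$ has $z_j=0$, so $z_j<1$ on $F^\circ(T,V)$. Thus (c) holds at the root, and branching preserves it.

Let $v$ be a cutting node, and take $V,y,z$ as in (c). Note that $h_v\ge0$ on $F(T,V)\subseteq F(U_v,V_v)$. If $h_v(y,z)>0$, the cut is satisfied for small $\varepsilon$.

Otherwise $h_v$ vanishes at a relative interior point, and therefore on all of $F(T,V)$. By Lemma 9, $C_v\subseteq V$ and $h_v$ vanishes on $F(T,C_v)$. In particular, $C_v$ is disjoint from $T$, so it is $2$-removable. Lemma 10 now gives a $1$-removable set $V'\supseteq C_v$, disjoint from $T$, and a point $(y',z')\in F^\circ(T,V')$ that satisfies the disjunction at $v$.

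By (c), the point $(\varepsilon\bar x,\varepsilon,y',z')$ lies in $Q_v$ for small $\varepsilon$, so it satisfies the cut. Since $h_v(y',z')=0$, we get $\beta_v(\bar x,1)\ge0$. Hence $(\varepsilon\bar x,\varepsilon,y,z)$ satisfies the cut, and (c) holds at the child.

At the leaf of the path, $C_v=V_v$ is disjoint from $T$ and so is $2$-removable. Then (c) gives a point of $Q_v$ with $t>0$, a contradiction. $\square$

## 4 The Approximate Case

We use a lifting theorem of Garg, Göös, Kamath and Sokolov [13]. A *search problem* assigns a nonempty set of valid answers to each input. A *dag* for the problem is an acyclic digraph of out-degree at most two whose nodes are labeled by sets of inputs, such that:

- the root is labeled by the set of all inputs;
- the label of each non-sink is covered by the labels of its successors;
- the inputs in the label of a sink have a common valid answer.

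For a problem $S$ on $\{\pm1\}^\nu$, the *width* $\operatorname{wd}(S)$ is the least $k$ for which there is a dag labeled by subcubes with at most $k$ fixed coordinates. The *lifted problem* has inputs $(a,B)\in[\lambda]^\nu\times\{\pm1\}^{\nu\times\lambda}$. Its valid answers are those of $S$ at the point $\xi$ given by $\xi_i=B_{i,a_i}$. A *triangle* is a set $\{(a,B):\varphi(a)<\psi(B)\}$, where $\varphi$ and $\psi$ are arbitrary real functions.

**Theorem 11** ([13]). *There is a constant $\Delta$ such that, for $\lambda=\nu^\Delta$, every dag for the lifted problem that is labeled by triangles has $\nu^{\Omega(\operatorname{wd}(S))}$ nodes.*

To obtain a linear program from this theorem, we need a system of equations of large width whose total weighted violation is the same at every point.

**Lemma 12.** *For all large $\nu$ there are vectors $g^1,\dots,g^L\in\{0,\pm1\}^\nu$, with $L=\nu^3$ and $30$ nonzeros each, such that:*

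*(i) some weights $\omega_l\ge0$ with sum $1$ satisfy $\sum_l\omega_lg^l_ig^l_{i'}=0$ for all $i\ne i'$;*

*(ii) the supports of any $u\le\sqrt\nu$ of the vectors cover at least $23u$ coordinates.*

*Proof.* Choose the vectors independently and uniformly. For (i) we use a sampling argument in the style of Clarkson [6]. Let $D=\binom\nu2$ and $\hat g=(g_ig_{i'})_{i<i'}\in\mathbb R^D$. If (i) fails, the point $\pi$ of $\operatorname{conv}\{\hat g^1,\dots,\hat g^L\}$ nearest to the origin satisfies $\pi\hat g^l>0$ for all $l$. By Carathéodory's theorem, $\pi$ is also the nearest point of the convex hull of some $D$ of these vectors.

Fix $D$ indices and condition on their vectors. This determines the candidate $\pi$. Each remaining vector independently satisfies $\pi\hat g\le0$ with probability at least $2^{-30}$, because $\pi\hat g$ has mean zero over the sign patterns on any fixed support. So (i) fails with probability at most $L^D(1-2^{-30})^{L-D}=o(1)$.

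For (ii), reveal the $30u$ support elements of $u$ given vectors one at a time. Each repeats an earlier one with conditional probability at most $60/\sqrt\nu$. Failure requires more than $7u$ repetitions. Its total probability is therefore at most $\sum_{u\ge1}L^u2^{30u}(60/\sqrt\nu)^{7u}=o(1)$. $\square$

By (i), $\sum_l\omega_l(g^l\xi)^2=30$ for every $\xi\in\{\pm1\}^\nu$. So there is always an index $l$ with $g^l\xi\ne0$. Let $S$ be the problem of finding one. We bound its width by the method of Ben-Sasson and Wigderson [2].

**Lemma 13.** $\operatorname{wd}(S)>\sqrt\nu$.

*Proof.* For a subcube $\rho$, let $\mu(\rho)$ be the least number of equations $g^l\xi=0$ that have no common solution in $\rho$. We claim that if $1\le\mu(\rho)=u\le\sqrt\nu$, then $\rho$ fixes at least $2u$ coordinates.

Take $u$ such equations. By (ii), at least $2\cdot23u-30u=16u$ coordinates are *private*, meaning that they occur in just one of the equations. Suppose one equation had $15$ private coordinates not fixed by $\rho$. We could solve the other equations in $\rho$, by minimality, and then reset these coordinates to cancel the remaining $15$ terms. So at most $14u$ private coordinates are unfixed, which proves the claim.

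In any dag for $S$ labeled by subcubes, the claim gives $\mu>\sqrt\nu$ at the root. At the sinks, $\mu\le1$. At any other node, $\mu$ is at most the sum of its values at the successors. Hence some node has $\sqrt\nu/2<\mu\le\sqrt\nu$, and its subcube fixes more than $\sqrt\nu$ coordinates. $\square$

*Proof of Theorem 5.* The rows of $A$ are indexed by the pairs $(l,p)$ with $l\in[L]$ and $p:\operatorname{supp}g^l\to[\lambda]$, so $m=\nu^3\lambda^{30}$. There is a variable $x_{i,e,i',e'}$ for all $i<i'$ in $[\nu]$ and $e,e'\in[\lambda]$. Define
$$A_{l,p}\,x=-\sum_{i<i'\text{ in }\operatorname{supp}g^l}g^l_ig^l_{i'}\,x_{i,p(i),i',p(i')}.$$

We associate a point $(x,t,y,z)$ with each input $(a,B)$. Let $z_{l,p}=1$ if $p$ is a restriction of $a$, and $z_{l,p}=0$ otherwise. Set
$$y_{l,p}=\omega_lz_{l,p},\qquad t=\frac M{30},\qquad x_{i,e,i',e'}=\frac t{15}B_{i,e}B_{i',e'}.$$
Lemma 12(i) gives $y\in Y$. Moreover,
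$$t-A_{l,p}\,x=\frac t{30}\Big(\sum_{i\in\operatorname{supp}g^l}g^l_iB_{i,p(i)}\Big)^2\in[0,M].$$
Hence the only constraints of $Q$ that the point can violate are
$$t-A_{l,p}\,x\le M(1-z_{l,p}). \tag{5}$$
If it violates (5), then $z_{l,p}=1$ and $g^l\xi\ne0$, so $l$ is a valid answer.

Take a tree with $N$ nodes that proves $t<M/30$. We turn it into a dag, as in interpolation proofs [10, 18]. For $R\subseteq[\lambda]^\nu$ and an affine function $f$, let $[R,f]$ be the set of inputs with $a\in R$ whose point satisfies $f<0$. This is a triangle, because $(y,z)$ depends only on $a$ and $(x,t)$ depends only on $B$. Also,
$$[R,f+f']\subseteq[R,f]\cup[R,f']. \tag{6}$$

Let $R_v$ be the set of those $a$ whose vector $z$ satisfies the branching inequalities leading to $v$. At an inner node, let $R_v^1$ and $R_v^2$ be the subsets satisfying the two terms of its disjunction. They cover $R_v$.

Start with the nodes $[R_v,-1]$, joined as in the tree. For each cut $f_v\ge0$, add a node $[R_v,f_v]$ with successors $[R_v^1,f_v]$ and $[R_v^2,f_v]$. It remains to continue from the nodes $[R_v^i,f_v]$, and from the nodes $[R_v,-1]$ where $v$ is a leaf.

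Let $[R,f]$ be one of these nodes. Consider the inequalities defining $Q_v$, together with term $i$ in the first case and with $t\ge M/30$ in the second. Write each in the form $f'\ge0$. By Farkas' lemma, some nonnegative combination of these functions $f'$ is negative wherever $f$ is negative. Delete the summands that are nonnegative for all inputs with $a\in R$. The remaining sum is still negative on $[R,f]$, and it involves only inequalities (5) and earlier cuts.

By (6), a chain of partial sums leads from $[R,f]$ to the individual summands, using $O(N+m)$ nodes. A summand from (5) gives a sink. A summand from the cut at a proper ancestor $v'$ is joined to $[R_{v'},f_{v'}]$, which is allowed since $R\subseteq R_{v'}$.

We obtain a dag labeled by triangles with $O(N(N+m))$ nodes. By Theorem 11 and Lemma 13, $N\ge\nu^{\Omega(\sqrt\nu)}$. Since $m$ is polynomial in $\nu$, the theorem follows. $\square$

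## 5 Complementarity Problems and Proof Size

Theorem 2 applies to the tableau cuts of Júdice, Sherali, Ribeiro and Faustino [16], and to all the cuts described in [4] for the disjunctions (1), under any selection rule. Its proof is unchanged if $c$ is an affine function of $x$. It therefore covers the optimality conditions of quadratic programs over $P$, including strictly convex ones.

Kleinert, Labbé, Plein and Schmidt [17] found that an inequality derived from strong duality is very effective in linear bilevel optimization. Corollary 4 shows that branch-and-cut can need exponentially many steps to recover the same information from complementarity, even when there is no leader.

The closest earlier lower bounds concern integer programs that encode combinatorial principles. Pudlák [18] proved one for Chvátal–Gomory cuts, Dash [9, 10] for lift-and-project and split cuts, and Gläser and Pfetsch [14] for general branching. These bounds use interpolation and have the form $2^{m^{\Omega(1)}}$. Sheshadri [19] treats dag-like Lovász–Schrijver proofs. Dadush and Tiwari [8] give a bound of $2^n/n$ for branching proofs of a compact mixed-integer system with $n$ integer variables.

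Theorem 5 follows the interpolation approach. Its new ingredient is Lemma 12, which makes the hard instance the optimality system of a linear program. Theorems 2 and 3 do not use interpolation. Charging each cut to one direction is in the spirit of Haken's bottleneck counting [15], and the points of small height in Section 3 recall the example of Cook, Kannan and Schrijver [7].

Explicit rational instances with $I_q(P)=2^{\Omega(m)}$, for $q\le2$, are also available. Let $G_0$ be block diagonal with $p$ blocks, each having the rows $(1,0),(0,1),(1,1)$. Let $G=G_0+\eta H$, where $H_{ij}=i^{\,j-1}$, and let $P=\{x:-\mathbf 1\le Gx\le\mathbf 1\}$. For $\eta=0$, this is a product of $p$ hexagons, which is a simple polytope. For small $\eta>0$, the face lattice is unchanged and any $2p$ rows of $G$ are independent. A value of $\eta$ of polynomial encoding length suffices, since the relevant minors are polynomials in $\eta$ with integer coefficients of polynomial encoding length.

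Now pick a face by choosing one of the six inequalities of each block at random. For $w\ne0$, fewer than $2p$ of the $3p$ entries of $Gw$ vanish. So the probability that the chosen inequality has $A_jw\le0$ is at least $1/2$ in each block, and at most $5/6$ on average over the blocks. As in Corollary 4, this gives $I_q(P)\ge(6/5)^p/(2p)^q$.

One case is not settled here. Theorem 2 uses the unboundedness of the multipliers, while Theorems 3 and 5 concern degenerate programs. We do not know whether Corollary 4(i) remains true after valid bounds on $y$ are added to $K$.
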